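# Globally Optimal Stimulation for Motorless FES-Cycling with a Heavy Flywheel: Threshold Patterns and Sturmian Stroke Skipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycling induced by functional electrical stimulation (FES) normally uses a stimulation pattern that repeats with every crank revolution. This paper examines whether such a pattern is optimal among all inputs that track a constant cadence. The model is nonlinear and quadriceps-only, with identical legs, no muscle dynamics, and a sufficiently heavy but finite flywheel. The cost is stimulation time plus a charge for each onset, and a convexity condition on the limiting cost is assumed. Above an explicit critical load, one full-intensity burst in every stroke is optimal. Below it, provided partial intensity is less economical than full intensity, an exactly optimal input fires only in the strokes $\lfloor ir+\theta\rfloor$, for a real number $r>1$. No one-revolution pattern is then optimal unless $r=2$. If the limiting value of $r$ varies with cadence, there are uncountably many cadences at which no periodic motion of any period is optimal. Below the critical load, a switched controller that skips strokes gives ultimately bounded tracking and nearly maximal efficiency under sufficiently small disturbances.

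## I. Introduction

Low metabolic efficiency is a main limitation of FES-cycling [2]. Bellman, Cheng, Downey, and Dixon [1] proposed to stimulate each quadriceps wherever its torque transfer ratio exceeds a threshold $\varepsilon$, and analyzed the result as a switched system. Following [3], they suggested that efficiency is best served by maximal intensity and the largest possible $\varepsilon$, and they left efficiency for future work. Later switched controllers address cadence, power, saturation, and delay [4]–[7], and their guarantees concern tracking. Stimulation patterns have also been optimized numerically [3], [8], [9] and by reinforcement learning [10]; see the review [11]. These optimizations assume in advance that the stimulation repeats with each revolution, and whether that assumption loses anything appears not to have been determined. There is reason to doubt it. In the electrically stimulated quadriceps, a given stimulation time consumes more energy when it is divided into more contractions [12], so many narrow bursts may cost more than a few wide ones.

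In this paper, the stimulation cost is minimized over all measurable inputs that keep the cadence in a given band and the position error bounded. The model is that of [1] with identical legs, bounded nonnegative stimulation, and flywheel inertia $J$. The results hold for all sufficiently large $J$. The optimality theorems require a convexity condition, which is verified for viscous loads and concave, cadence-independent torque profiles. Under heavy load, the rule of [1] is asymptotically correct, and a burst in every stroke is exactly optimal (Theorem 1). Under light load, if partial intensity is less economical than full intensity, the rule fails. The limiting threshold stops at a value that does not depend on the load, and whole strokes are skipped. The active strokes form a Sturmian sequence $\lfloor ir+\theta\rfloor$, and when $r$ is irrational every periodic motion is strictly worse (Theorem 2). Under light load and small disturbances, a fire-or-skip feedback has ultimate tracking error and efficiency loss of order $1/J$ (Theorem 3).

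Skipping is used in combustion engines [13], and rounding a fractional input is known to be approximately optimal in mixed-integer control [14]. Sturmian sequences are exactly optimal in certain lattice gases [15], queues [16], [17], and Kalman filtering problems [18]. In those problems the decisions are discrete and the interaction has a special convex or algebraic form. Here the shape of each burst is also free, and it couples to the firing order through nonlinear dynamics. The proof borrows the ordering argument of Aubry and Le Daeron [19], the effective potential of Chou and Griffiths [20], and a telescoping identity of Hecke [21]. The new steps are an exact reduction of the cycling problem to a chain of bursts, and a proof that this chain becomes submodular in the firing times once the burst sizes are optimized, although its individual terms generally are not (Proposition 4).

## II. Model

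### A. Cycle-Rider Dynamics

Let the crank angle $q$ be measured from a dead point. The interval $n\pi\le q\le (n+1)\pi$ is called *stroke* $n$. In each stroke one quadriceps can drive the crank forward. With the passive torques of [1] collected in $F$, the dynamics are

$$
(J+M(q))\ddot q+\tfrac12M'(q)\dot q^2+F(q,\dot q)+\tau_d=b(q,\dot q)\,u,\qquad 0\le u\le 1. \tag{1}
$$

Here $M\ge0$ is the inertia of the legs, $\tau_d$ is a disturbance, and $u$ is the normalized intensity. The function $b$ is the crank torque at full intensity, i.e., the torque transfer ratio times the knee torque. Except in Theorem 3, $\tau_d=0$. The following properties are assumed throughout.

**Property 1.** $M$, $F$, and $b$ are $\pi$-periodic in $q$ and smooth for $q\in[0,\pi]$ and $\dot q>0$. The load per stroke at cadence $v$,

$$
W(v)\triangleq\int_0^\pi F(q,v)\,dq, \tag{2}
$$

is positive.

**Property 2.** For each $v$, the function $b(\cdot,v)$ vanishes at $0$ and $\pi$, is positive between them, and has exactly one critical point in $(0,\pi)$.

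### B. Stimulation Cost

Fix a cadence band $\mathcal V=[v_-,v_+]\subset(0,\infty)$. A stroke is *coasting* if $u=0$ and *active* otherwise. It is a *full burst* if $u$ is the indicator function of one interval. The cost $\mathcal C$ of a stroke is a function of its input and initial cadence.

**Property 3.** There are constants $K,c\ge0$ such that a stroke with peak intensity $m=\operatorname{ess\,sup}u$ satisfies

$$
\mathcal C\ge Km+\big(1+c(1-m)\big)\int u\,dt, \tag{3}
$$

with equality for coasting strokes and full bursts.

Thus $K$ is the cost of an onset, and $c>0$ means that partial intensity is less economical than full intensity. For example, a fixed charge $K$ per active stroke plus $\int u\,dt$ satisfies (3) on $\mathcal V$ with $c=Kv_-/\pi$. The onset charge may instead be proportional to $m$, if holding the intensity $u$ costs $u+cu(1-u)$ per second.

A *motion* is a solution of (1) on $t\ge0$ with $q(0)=0$, measurable input, and $\dot q\in\mathcal V$. It *tracks* $\omega$ if $e_1\triangleq\omega t-q$ is bounded. Its *mean cost* is $\liminf_{N\to\infty}N^{-1}\sum_{n<N}\mathcal C_n$. A motion is *optimal* if it has the least mean cost among all motions that track $\omega$. It is *periodic* if its input and cadence repeat after a whole number of strokes. A conventional stimulation pattern repeats after two strokes.

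## III. Control Development

### A. Stimulation Regions

By Property 2, each set $\{q\in[0,\pi]:b(q,v)>\varepsilon\}$ is an interval. For $K>0$, let $\varepsilon_K(v)$ be the unique solution of

$$
\int_0^\pi\big(b(q,v)-\varepsilon\big)_+\,dq=Kv\varepsilon, \tag{4}
$$

and let $w_K(v)$ be the integral of $b$ over $\{b>\varepsilon_K\}$. For $K=0$, set $w_K=0$. The quantity $w_K$ is the critical load.

- The load is *light* if $W<w_K$. In this case, let $\varepsilon(v)\triangleq\varepsilon_K(v)$.
- The load is *heavy* if $w_K<W<\int_0^\pi b\,dq$. In this case, let $\varepsilon(v)$ be the threshold for which $\int_{\{b>\varepsilon\}}b\,dq=W$.

In both cases, define $I(v)\triangleq\{q\in[0,\pi]:b(q,v)>\varepsilon(v)\}$ and

$$
p\triangleq\frac1{v\varepsilon},\qquad \Delta\triangleq p\int_0^\pi(b-\varepsilon)_+\,dq-K,\qquad \gamma\triangleq pW-\Delta. \tag{5}
$$

These functions and the endpoints of $I$ are smooth in $v$ by the implicit function theorem. Under heavy load, $\Delta>0$ and $\gamma=K+|I|/v$. Under light load, $\Delta=0$ and $\gamma=(W/w_K)(K+|I|/v)$. The function $\gamma$ will be the limiting cost per stroke.

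**Assumption 1.** Either the load is heavy on all of $\mathcal V$, or it is light on all of $\mathcal V$ and $c>0$. In addition, $(v\gamma(v))''>0$ on $\mathcal V$.

Since $v\gamma/\pi$ is a cost per second, the convexity condition excludes any gain from slow alternation between two cadences.

**Proposition 1.** *Suppose that $b$ is independent of cadence and concave on $[0,\pi]$, and that $W$ is proportional to $v$. Then $(v\gamma)''>0$ under either load. Under light load, $w_K/W$ is strictly decreasing.*

*Proof:* Under heavy load, $(v\gamma)'=K+W'/\varepsilon$ and $\varepsilon'<0$, which gives the claim.

Under light load, let $\varrho=1/\varepsilon$, and let $\Sigma$ be the sum of $1/|b'|$ over the endpoints of $I$. Differentiating (4) and the definition of $w_K$ gives $\varrho'=K/w_K$ and $w_K'=\varepsilon^3\Sigma\varrho'$. The graph of $b$ lies below its tangents at the endpoints of $I$, so $Kv\varepsilon=\int(b-\varepsilon)_+\le|I|^2/(2\Sigma)$. Since $w_K\ge\varepsilon|I|$, it follows that $vw_K'/w_K\le\frac12$. Hence $w_K/v$ decreases, and $(v\varrho)''=\varrho'(2-vw_K'/w_K)>0$. Finally, $v\gamma=W\varrho$. ∎

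### B. Stroke-Skipping Controller

For light load, the following decision is made at the start of each stroke:

$$
e_2\triangleq\dot e_1+\operatorname{sat}_{k_s/J}(\alpha e_1),\qquad
u\triangleq\begin{cases}\mathbf 1_{I(\omega)}&\text{if }e_2>0,\\ 0&\text{if }e_2\le0.\end{cases} \tag{6}
$$

Here $\alpha,k_s>0$ are gains, and $\operatorname{sat}_a$ clips its argument to $[-a,a]$. The feedback selects which strokes are active, while the burst itself is fixed.

## IV. Optimality and Stability Analysis

It suffices to prove Theorems 1 and 2 when $\mathcal C$ equals the right side of (3), because the optimal motions constructed below use only coasting strokes and full bursts. Let $\eta\triangleq1/J$. The letter $C$ denotes positive constants independent of $\eta$. In sums over many strokes, $O(1)$ denotes a term that stays bounded for fixed $\eta$. Let $\mathcal D$ be a compact interval in the interior of $\mathcal V$.

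### A. The Action of a Stroke

Within a stroke,

$$
\frac{d\dot q}{dq}=\eta\,\frac{bu-F-\frac12M'\dot q^2}{(1+\eta M)\dot q}. \tag{7}
$$

Denote the initial cadence by $v\in\mathcal V$, the final cadence by $\hat v=v+\eta y$, and the duration by $T$. Let $w\triangleq\int_0^\pi b(q,v)u\,dq$. These quantities extend to $\eta=0$, where $T=\pi/v$ and $y=(w-W)/v$. At $\eta=0$, (3) and (5) give

$$
\mathcal C-pw=D-m\Delta,\qquad
D\triangleq p\int_0^\pi|b-\varepsilon|\,|u-m\mathbf 1_{I}|\,dq+\frac{c(1-m)}v\int_0^\pi u\,dq\ \ge0. \tag{8}
$$

Let $\phi(v)$ and $T^0(v)$ be the final cadence and duration of a coasting stroke.

**Proposition 2.** *For small $\eta>0$, there are smooth functions $Z$ and $\Theta$ on a fixed neighborhood of $\mathcal V$ such that*

$$
Z-Z\circ\phi=\eta,\qquad \Theta-\Theta\circ\phi=\eta T^0. \tag{9}
$$

*As $\eta\to0$, they converge with all derivatives to functions satisfying $Z_0'=v/W$ and $\Theta_0'=\pi/W$.*

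*Proof:* Let $\chi$ be smooth, equal to $0$ below $v_-/4$ and to $1$ above $v_-/2$. For $f=1$ and $f=T^0$, form the sum $\eta\sum_{k\ge0}(\chi f)(\phi^k(v))$, stopped when the iterate falls below $v_-/4$. The two sums satisfy (9) by telescoping.

By (7), $\phi(v)=v-\eta W(v)/v+O(\eta^2)$ with all derivatives. Thus each sum has $O(1/\eta)$ terms, and $\phi$ is a consistent one-step scheme for the vector field $-W/v$. On bounded time intervals, its iterates converge to the flow with all derivatives in the initial condition. The sums are therefore Riemann sums that converge in the same sense. Dividing (9) by $\eta$ identifies the limits. ∎

Suppose Assumption 1 holds. Under light load, assign to each stroke

$$
z\triangleq Z(v),\qquad x\triangleq1+\frac{Z(\hat v)-Z(v)}\eta,\qquad \tilde T\triangleq T+\frac{\Theta(\hat v)-\Theta(v)}\eta. \tag{10}
$$

The number $x$ measures how many strokes of coasting the stimulation pays for. A coasting stroke has $x=\tilde T=0$ exactly. At $\eta=0$, $x=w/W$ and $\tilde T=\pi x/v$.

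Under heavy load, let $R$ be a primitive of $1/\varepsilon(v)$. For multipliers $\lambda,\mu,\nu$, define the *action* of a stroke as

$$
A\triangleq\begin{cases}\mathcal C+\lambda\tilde T-\mu x&\text{(light)},\\ \mathcal C+\lambda T-\mu-\nu y-\big(R(\hat v)-R(v)\big)/\eta&\text{(heavy)}.\end{cases} \tag{11}
$$

In both cases the added terms telescope. If $t_N$ is the starting time of stroke $N$, every motion satisfies

$$
\sum_{n<N}A_n=\sum_{n<N}\mathcal C_n+\lambda t_N-\mu N+O(1). \tag{12}
$$

For $s\in\mathcal V$, let

$$
\mu_s\triangleq(v\gamma)'(s),\qquad \lambda_s\triangleq\frac{s(\mu_s-\gamma(s))}\pi,\qquad \kappa_s(v)\triangleq\gamma(v)+\frac{\lambda_s\pi}v-\mu_s .
$$

Then $v\kappa_s(v)$ is the gap between $v\gamma$ and its tangent at $s$, so $\kappa_s(v)\ge(v-s)^2/C$. When $(\eta,\lambda,\mu,\nu)=(0,\lambda_s,\mu_s,0)$, (8) gives

$$
A=\begin{cases}D+\kappa_s(v)\,w/W&\text{(light)},\\ D+(1-m)\Delta+\kappa_s(v)&\text{(heavy)}.\end{cases} \tag{13}
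$$

Fix $\omega_0\in\mathcal D$, and call these parameter values with $s=\omega_0$ *nominal*. A stroke is *$\delta$-regular* if $|v-\omega_0|+\|u-\mathbf 1_{I(\omega_0)}\|_{L^1}<\delta$. Let $\zeta$ denote $(z,x)$ under light load and $(v,y)$ under heavy load. Let $\zeta_0$ be its value for $\eta=0$, $v=\omega_0$, and $u=\mathbf 1_{I(\omega_0)}$.

**Proposition 3.** *Suppose Assumption 1 holds.*

*(a) For each $\delta>0$ there is $c_\delta>0$ such that, for parameters near nominal, every stroke that is not $\delta$-regular has $A\ge c_\delta$ under heavy load and $A\ge c_\delta m$ under light load. Under light load, all strokes have $|x|\le Cm$.*

*(b) There is a ball $\mathcal N$ about $\zeta_0$ such that, for parameters near nominal, $A$ has a unique minimizer among the strokes with a given $\zeta\in\mathcal N$. The minimizer is a full burst. Its endpoints and its action $L(\zeta)$ are smooth in $\zeta$ and the multipliers, and converge with all derivatives as $\eta\to0$. At nominal parameters, $L$ has a nondegenerate minimum $L(\zeta_0)=0$.*

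*Proof:* In this proof $m$ may be any number in $[\operatorname{ess\,sup}u,1]$. This enlarges the class of strokes and leaves (8) and (13) valid.

(a) At nominal parameters, consider strokes along which $A\to0$ (heavy) or $A/m\to0$ (light). The terms of (13) are nonnegative, and $b-\varepsilon$ has only two zeros. In the light case, this forces first $u/m-\mathbf 1_{I(v)}\to0$ in $L^1$, then $m\to1$, and then $v\to\omega_0$. In the heavy case the same limits follow because $\Delta>0$. The bounds therefore hold at nominal parameters.

Under heavy load they persist by uniform convergence. Under light load, comparing a stroke with the coasting stroke from the same $v$ gives, by Gronwall's inequality,

$$
\frac{\hat v-\phi(v)}\eta=\frac wv+O(\eta m),\qquad T-T^0=O(\eta m).
$$

By (9), $x=(Z(\hat v)-Z(\phi(v)))/\eta$ and $\tilde T=T-T^0+(\Theta(\hat v)-\Theta(\phi(v)))/\eta$. Hence $|x|\le Cm$, and $A$ differs from its nominal value by $o(1)\,m$ as the parameters approach nominal. This proves (a).

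(b) Prescribing $\zeta$ is equivalent to prescribing $(v,y)$. Every $\zeta$ near $\zeta_0$ is attained by a full burst near $I(\omega_0)$, by moving one endpoint, and this burst has action near zero. Under light load, $x$ is near $w_K/W>1$, so $m\ge1/C$. By (a), only $\delta$-regular strokes can compete, where $\delta$ can be made arbitrarily small by shrinking the neighborhoods.

Fix $m$ and minimize over $0\le u\le m$. A minimizer exists because the dynamics and the integrand are affine in $u$. Apply the maximum principle with state $(\dot q-v)/\eta$, costate $\psi(q)$, and cost multiplier $\psi_0\ge0$, normalized by $|\psi(0)|+\psi_0=1$. Then $\psi'=O(\eta)$. The input equals $m$ where

$$
\frac{\psi\,b}{1+\eta M}-\psi_0\big(1+c(1-m)\big)
$$

is positive, and equals $0$ where it is negative. This function is $O(\eta)$-close in Lipschitz norm to $\psi(0)b(\cdot,v)-\psi_0(1+c(1-m))$. As $\delta,\eta\to0$, any limit of the latter is nonnegative on $I(\omega_0)$ and nonpositive elsewhere, so it is a positive multiple of $b-\varepsilon$. The switching function therefore has exactly two zeros, and $u=m\mathbf 1_{[q^{on},q^{off}]}$.

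On this family, $A$ and $\zeta$ are smooth in $(v,m,q^{on},q^{off})$ and converge with all derivatives as $\eta\to0$. For $x$, this follows from $x=1+y\int_0^1Z'(v+\eta yt)\,dt$, and the other difference quotients are treated likewise. By (13), the nominal action at $m=1$ has a nondegenerate minimum in $(v,q^{on},q^{off})$, at which

$$
\partial_mA=-c|I|/\omega_0-\Delta<0.
$$

Since $\partial y/\partial q^{off}>0$, the variables $(\zeta,m,q^{on})$ are local coordinates. The inequality $\partial_mA<0$ also holds in these coordinates, because the other first derivatives vanish. Thus $m=1$ is optimal. The implicit function theorem then gives a unique minimizing $q^{on}$ with the stated properties. ∎

### B. Heavy Load

**Theorem 1.** *Suppose Assumption 1 holds with heavy load. For all sufficiently large $J$ and every $\omega\in\mathcal D$, there is an optimal motion that repeats the same full burst in every stroke. As $J\to\infty$, the burst converges to $I(\omega)$ and its cost converges to $\gamma(\omega)$, uniformly on $\mathcal D$.*

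*Proof:* By Proposition 3, for parameters near nominal, $A$ is minimized over all strokes by a unique full burst. The minimum is nondegenerate in $(v,q^{on},q^{off})$; let $H_A$ be its Hessian. The derivative of the minimizer's $(T,-y)$ with respect to $(\lambda,\nu)$ is $-\mathcal EH_A^{-1}\mathcal E^T$, where $\mathcal E$ is the Jacobian of $(T,-y)$ in those three variables. At nominal parameters $\mathcal E$ has rank two, since $T=\pi/v$ and $\partial y/\partial q^{off}>0$.

For $\omega$ near $\omega_0$ and small $\eta$, the inverse function theorem therefore gives multipliers for which $T=\pi/\omega$ and $y=0$. Repeating this stroke yields a motion that tracks $\omega$ and minimizes every term on the left of (12), so it is optimal. At $\eta=0$, (13) shows that the solution is $(\lambda,\nu)=(\lambda_\omega,0)$ with burst $I(\omega)$, which gives the limits. Finitely many such neighborhoods cover $\mathcal D$. ∎

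### C. Light Load

Under light load, coasting has zero action, and the problem is to choose the active strokes. The next two propositions solve this problem for an arbitrary smooth $L:\mathbb R^2\to\mathbb R$ with nearly constant Hessian.

A *schedule of type* $(N,Q)$ is an integer sequence with $n_{i+N}=n_i+Q$. It is not required to increase. Its *gaps* are $d_i\triangleq n_{i+1}-n_i$, and its action is

$$
\mathcal A(n)\triangleq\min_\xi\sum_{i=0}^{N-1}L(z_i,x_i),\qquad z_i=\eta(\xi_i-n_i),\quad x_i=\xi_{i+1}-\xi_i, \tag{14}
$$

where $\xi$ is real and $\xi_{i+N}=\xi_i+Q$. Equivalently, the minimum is over periodic sequences satisfying

$$
z_{i+1}=z_i+\eta(x_i-d_i). \tag{15}
$$

For strongly convex $L$ the minimizer is unique. It is denoted by $\zeta_i(d)=(z_i,x_i)$.

**Proposition 4.** *For every positive definite $H\in\mathbb R^{2\times2}$ there is $\delta_0>0$ such that the following hold whenever $0<\eta<\delta_0$ and $\|\nabla^2L-H\|<\delta_0$ everywhere.*

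*(a) Schedules of the same type satisfy*

$$
\mathcal A(\min(n,\tilde n))+\mathcal A(\max(n,\tilde n))\le\mathcal A(n)+\mathcal A(\tilde n), \tag{16}
$$

*with strict inequality unless $n\le\tilde n$ or $\tilde n\le n$.*

*(b) There are $C_\eta>0$ and $\vartheta\in(0,1)$, depending only on $H$ and $\eta$, such that any two schedules satisfy*

$$
|\zeta_i(d)-\zeta_i(\tilde d)|\le C_\eta\sum_{j\in\mathbb Z}\vartheta^{|i-j|}|d_j-\tilde d_j|. \tag{17}
$$

*Proof:* Allow $n$ to be real, and let $(Y_i,P_i)=\nabla L(z_i,x_i)$. Stationarity in $\xi_i$ and the envelope theorem give

$$
P_i-P_{i-1}=\eta Y_i,\qquad \partial\mathcal A/\partial n_i=-\eta Y_i.
$$

Let primes denote derivatives along a periodic variation of $n$. The equations $(Y_i',P_i')=\nabla^2L\,(z_i',x_i')$ and $P_i'-P_{i-1}'=\eta Y_i'$ can be solved as $(x_i',Y_i')=\Lambda_i(z_i',P_{i-1}')$, where $\Lambda_i$ is within $C\delta_0$ of

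$$
\Lambda=\frac1{H_{22}}\begin{bmatrix}-H_{12}&1\\ \det H&H_{12}\end{bmatrix}.
$$

With $X_i=(\eta\xi_i',P_{i-1}')$ and $e=(1,0)$, it follows that

$$
X_{i+1}=(\mathrm{Id}+\eta\Lambda_i)X_i-\eta^2n_i'\Lambda_ie. \tag{18}
$$

The eigenvalues of $\Lambda$ are $\pm\sigma$, where $\sigma=\sqrt{H_{11}/H_{22}}$, with eigenvectors

$$
g^\pm=\Big(\big(\sqrt{H_{11}H_{22}}\pm H_{12}\big)^{-1},\ \pm1\Big).
$$

Both first components are positive because $H$ is positive definite. Hence $e=k(g^++g^-)$ with $k>0$, and

$$
\Lambda e=k\sigma(g^+-g^-),\qquad (\Lambda g^+)_2=(\Lambda g^-)_2=\sigma, \tag{19}
$$

where the subscript denotes the second component.

In the basis $g^\pm$, $\mathrm{Id}+\eta\Lambda_i=\operatorname{diag}(1+\eta\sigma,1-\eta\sigma)+O(\eta\delta_0)$. If $\delta_0$ is small, these matrices preserve any prescribed narrow cone about $g^+$, and their inverses preserve such a cone about $g^-$. The product over one period thus has an invariant line in each cone. This gives periodic vectors $g_i^\pm$, as close to $g^\pm$ as desired, such that

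$$
(\mathrm{Id}+\eta\Lambda_i)g_i^\pm=a_i^\pm g_{i+1}^\pm,\qquad a_i^+\ge1+\tfrac12\eta\sigma,\qquad 0<a_i^-\le1-\tfrac12\eta\sigma .
$$

By (19), $\Lambda_ie=k_i^+g_{i+1}^+-k_i^-g_{i+1}^-$ with $k_i^\pm>0$, and $(\Lambda_ig_i^\pm)_2>0$. Writing $X_i=X_i^+g_i^++X_i^-g_i^-$ turns (18) into

$$
X_i^+=\frac{X_{i+1}^++\eta^2k_i^+n_i'}{a_i^+},\qquad X_{i+1}^-=a_i^-X_i^-+\eta^2k_i^-n_i'.
$$

Take $n_i'=1$ for $i\equiv j\pmod N$ and $n_i'=0$ otherwise. Both recursions are contractions with nonnegative, nonzero forcing, so their periodic solutions are strictly positive. For $i\not\equiv j$, it follows that $Y_i'=(\Lambda_iX_i)_2>0$, i.e.,

$$
\frac{\partial^2\mathcal A}{\partial n_i\,\partial n_j}<0.
$$

Integrating over the rectangle with vertices $\min(n,\tilde n)$, $n$, $\tilde n$, and $\max(n,\tilde n)$ proves (a).

For (b), pass to a common period, which leaves the unique minimizers unchanged, and vary the gaps linearly from $d$ to $\tilde d$. By (15), the vector $(z_i',P_{i-1}')$ satisfies (18) with forcing $-\eta d_i'e$. The same splitting bounds its periodic solution by $C_\eta\sum_j\vartheta^{|i-j|}|d_j'|$. Integration gives (17). ∎

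*Remark 1:* When $H_{12}\ne0$ and $\delta_0$ is small, a term of (14) has mixed derivatives of opposite signs in $(n_i,\xi_i)$ and $(n_i,\xi_{i+1})$. The termwise comparison used in [19] is therefore unavailable. Submodularity appears only after minimization over $\xi$.

By (17), $\zeta_i(d)$ extends to every bounded gap sequence, as the limit obtained by repeating $d_{i-k},\dots,d_{i+k}$ periodically and letting $k\to\infty$. The extension is bounded in $i$ and satisfies (15) and (17). Let $d^{r,\theta}$ denote the gaps of $\lfloor ir+\theta\rfloor$.

**Proposition 5.** *Under the hypotheses of Proposition 4, the following hold.*

*(a) For each smooth $f:\mathbb R^2\to\mathbb R$ and real $r$, there is a number $\langle f\rangle_r$ such that $\sum_{i=0}^{N-1}f(\zeta_i(d^{r,\theta}))=N\langle f\rangle_r+O(1)$ for all $\theta$. It is jointly continuous in $r$ and in any parameters on which $f$ and $L$ depend smoothly.*

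*(b) Let $\beta(r)\triangleq\langle L\rangle_r$. Every schedule of type $(N,Q)$ has $\mathcal A(n)\ge N\beta(Q/N)$. Equality holds exactly when $n_i=\lfloor iQ/N+\theta\rfloor$ for some $\theta$.*

*(c) The function $\beta$ is strictly convex. If $(z^*,x^*)$ minimizes $L$, then*

$$
C^{-1}(r-x^*)^2\le\beta(r)-\min L\le C\big(\eta^2+(r-x^*)^2\big). \tag{20}
$$

*Proof:* (a) The $i$th term is $f_\infty(\theta+ir)$, where $f_\infty(\theta)=f(\zeta_0(d^{r,\theta}))$. Let $f_k$ be the approximation obtained from $d_{-k},\dots,d_k$, and set $f_{-1}=0$. Then $f_k-f_{k-1}$ is a right-continuous step function on $\mathbb R/\mathbb Z$ of size $O(\vartheta^k)$. Its jumps $c_j$ occur at the points $-jr$ with $|j|\le k+1$, and they sum to zero. With $\{\cdot\}$ the fractional part, this function equals its mean minus

$$
\sum_jc_j\big(\{\theta+jr\}-\{\theta\}\big).
$$

Along $\theta+ir$ this expression telescopes, with partial sums at most $\sum_j|j||c_j|=O((k+1)^2\vartheta^k)$. Summing over $k$ proves the estimate with $\langle f\rangle_r=\int_0^1f_\infty\,d\theta$. Each $\int_0^1f_k\,d\theta$ is continuous in $r$ and the parameters, and the convergence is locally uniform.

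(b) A minimizing schedule exists, since $\mathcal A$ depends only on the gaps and is coercive in them. Its translates $(n_{i+k}-l)_i$, with $k,l\in\mathbb Z$, are also minimizers. By the strict form of (16), each translate lies entirely above or entirely below $n$. Hence, for each $k$, the integers $n_{i+k}-n_i$ take at most two consecutive values. Their mean is $kr$, where $r=Q/N$, so $|n_{i+k}-n_i-kr|<1$. This gives $n_i=\lfloor ir+\theta\rfloor$ with $\theta=\max_i(n_i-ir)$. By (a), every such schedule has action $N\beta(r)$.

(c) Let $r_1<r_2$ be rationals with common denominator $N$. Let $U$ and $V$ be the blocks formed by the first $N$ gaps of $\lfloor ir_1\rfloor$ and $\lfloor ir_2\rfloor$. Denoting a schedule by one period of its gaps, set

$$
\Gamma_k\triangleq\mathcal A(U^kV^k)-kN\big(\beta(r_1)+\beta(r_2)\big).
$$

By (17), $\Gamma_k$ is bounded.

Let $n$ have gaps $U^{2k}V^{2k}$ and $n_0=kN(r_2-r_1)$. Let $\tilde n$ have gaps $V^{2k}U^{2k}$ and $\tilde n_0=0$. Since $0\le\lfloor ir_2\rfloor-\lfloor ir_1\rfloor\le N(r_2-r_1)$ for $0\le i\le N$, the difference $n-\tilde n$ is nonpositive for $kN\le i\le3kN$ and nonnegative on the rest of the period. It takes both signs. The maximum and minimum of the two schedules therefore have gaps $(U^kV^k)^2$ and $(V^kU^k)^2$, and (16) gives $\Gamma_{2k}>2\Gamma_k$. Boundedness forces $\Gamma_1<0$. By (b),

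$$
2N\beta\big(\tfrac12(r_1+r_2)\big)\le\mathcal A(UV)<N\beta(r_1)+N\beta(r_2).
$$

Since $\beta$ is continuous, it is strictly convex.

It suffices to prove (20) for rational $r$. The lower bound follows from strong convexity, because the $x_i$ have mean $r$. For the upper bound, take $\xi_i=ir$ and $n_i=\lfloor ir-z^*/\eta\rfloor$, so that $|z_i-z^*|\le\eta$. ∎

**Theorem 2.** *Suppose Assumption 1 holds with light load. For all sufficiently large $J$, there is a continuous function $r_J:\mathcal D\to(1,\infty)$ with the following properties.*

*(i) For every $\omega\in\mathcal D$, there is an optimal motion that applies one full burst in each of the strokes*

$$
n_i=\lfloor i\,r_J(\omega)+\theta\rfloor,\qquad i=0,1,2,\dots, \tag{21}
$$

*for some $\theta$, and coasts in all other strokes.*

*(ii) As $J\to\infty$, its cadence converges to $\omega$, its bursts to $I(\omega)$, its mean cost to $W(\omega)/(\omega\varepsilon_K(\omega))$, and $r_J(\omega)$ to $w_K(\omega)/W(\omega)$. The convergence is uniform in $\omega$ and along the motion.*

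*(iii) Every periodic optimal motion uses only coasting strokes and full bursts, and its active strokes have the form (21).*

*Consequently, no one-revolution pattern is optimal unless $r_J(\omega)=2$, and no periodic motion is optimal if $r_J(\omega)$ is irrational. If $w_K/W$ is not constant on $\mathcal D$, then for each sufficiently large $J$ the irrational case occurs at uncountably many cadences.*

*Proof:* The argument is carried out near a fixed $\omega_0\in\mathcal D$ and is then extended by compactness.

*Step 1: Extension of the action.* Let $H$ be the nominal Hessian of $L$ at $\zeta_0$, and let $L_2(\zeta)=\frac12(\zeta-\zeta_0)^TH(\zeta-\zeta_0)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Define

$$
\hat L\triangleq L_2+\chi\big((\zeta-\zeta_0)/\rho\big)(L-L_2).
$$

Its Hessian differs from $H$ by $O(\rho)+o(1)$ as the parameters approach nominal. Fix $\rho$ so small that Propositions 4 and 5 apply to $\hat L$ for parameters near nominal, and that the support of the cutoff lies in $\mathcal N\cap\{x>1\}$. Below, $\mathcal A$ and $\beta$ refer to $\hat L$.

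On the ball $\mathcal N_\rho$ of radius $\rho$ about $\zeta_0$, $\hat L=L$. Extend the value $\tilde T(\zeta)$ of the minimizing burst by the same cutoff. Fix $\delta$ so that $\delta$-regular strokes have $\zeta\in\mathcal N_\rho$.

*Step 2: Choice of multipliers.* Take a short closed interval of values of $\mu$ about $\mu_{\omega_0}$. Take a closed interval $\mathcal U$ about $\omega_0$ so short that, for all $s\in\mathcal U$, the value $\mu_s$ is interior to the first interval and the stroke with $v=s$ and $u=\mathbf 1_{I(s)}$ is $\delta/2$-regular. Set $\lambda=\lambda_s$.

At $\eta=0$ and $\mu=\mu_s$, (13) and convexity show that $\hat L$ has minimum zero, attained at

$$
\zeta_s=\big(Z_0(s),\ w_K(s)/W(s)\big).
$$

Also, $\partial_\mu\hat L=-\chi x\le0$, with strict inequality near $\zeta_s$. Thus, at $\eta=0$, $\min\hat L$ is positive for $\mu<\mu_s$ and negative for $\mu>\mu_s$.

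For $\eta>0$, (20) shows that $\min\beta$ is within $C\eta^2$ of $\min\hat L$. It is continuous in $(s,\mu)$. It is also concave in $\mu$, being an infimum of affine functions of $\mu$. Hence, for small $\eta$, there is a unique $\mu(s)$ in the interval for which

$$
\min\beta=0. \tag{22}
$$

The function $\mu(s)$ is continuous and converges uniformly to $\mu_s$. By Proposition 5(c), the minimizer $r(s)$ of $\beta$ is unique and continuous in $s$, and it converges uniformly to $w_K(s)/W(s)>1$. Moreover, $-C\eta^2\le\min\hat L\le0$.

*Step 3: A storage function.* Define

$$
h(\xi,\xi')\triangleq\min_{n\in\mathbb Z}\hat L\big(\eta(\xi-n),\,\xi'-\xi\big),
$$

and assign the weight $\sum h(\xi_i,\xi_{i+1})$ to a finite chain of real numbers. By (22) and Proposition 5(b), every chain that closes modulo $1$ has nonnegative weight.

Any two points can be joined modulo $1$ by $\lceil1/\eta\rceil$ equal steps whose length is within $\eta$ of $x^*$. Each step has weight at most $C\eta^2$, so this chain has weight at most $C\eta$. Closing an arbitrary chain in this way shows that every chain has weight at least $-C\eta$.

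Let $S(\xi)$ be the infimum of the weights of chains of at least one step that end at $\xi$. Then $S$ is $1$-periodic, $|S|\le C\eta$, and

$$
S(\xi')-S(\xi)\le h(\xi,\xi'). \tag{23}
$$

The function $S$ is an infimum of smooth functions with second derivative at most $C$. At each $\xi$ there is therefore a slope $\ell$ with $S(\xi+t)\le S(\xi)+\ell t+Ct^2$ for all $t$. Minimizing over $t$ gives $\ell^2\le C\eta$. Hence $S$ is Lipschitz with constant $C\sqrt\eta$.

*Step 4: Lower bound.* For any motion, let $v_n$ be the initial cadence of stroke $n$, and let $\Xi_n\triangleq n+Z(v_n)/\eta$. Stroke $n$ has $z=\eta(\Xi_n-n)$ and $x=\Xi_{n+1}-\Xi_n$. For small $\eta$,

$$
A_n\ge S(\Xi_{n+1})-S(\Xi_n). \tag{24}
$$

There are three cases.

- For a coasting stroke, both sides vanish.
- For a $\delta$-regular stroke, $A_n\ge L(z,x)=\hat L(z,x)\ge h(\Xi_n,\Xi_{n+1})$, and (23) applies.
- For any other stroke, Proposition 3(a) gives $A_n\ge c_\delta m>C\sqrt\eta\,|x|$, so (24) is strict.

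By (12) and (24), every motion that tracks $\omega$ has mean cost at least $\mu-\lambda\pi/\omega$.

*Step 5: Attainment.* Let $r=r(s)$, $n_i=\lfloor ir\rfloor$, $(z_i,x_i)=\zeta_i(d^{r,0})$, and $\xi_i=n_i+z_i/\eta$. By (15) and (23), the numbers

$$
\hat L(z_i,x_i)-S(\xi_{i+1})+S(\xi_i)
$$

are nonnegative. Their partial sums are bounded by (22) and Proposition 5(a), so they tend to zero. Discard finitely many indices and renumber, which only changes $\theta$. Then $\hat L(z_i,x_i)\le C\eta$ for all $i\ge0$. By strong convexity, every $(z_i,x_i)$ is within $C\sqrt\eta$ of the minimizer of $\hat L$. These points therefore converge uniformly to $\zeta_s$ as $\eta\to0$, and they lie in $\mathcal N_\rho$.

In stroke $n_i$, apply the burst that Proposition 3(b) assigns to $(z_i,x_i)$. It changes $Z$ from $z_i$ to $z_i+\eta(x_i-1)$. Since $r>1$, the gap satisfies $d_i\ge1$. By (9) and (15), the next $d_i-1$ coasting strokes lead exactly to $z_{i+1}$. This defines a motion whose cadence converges uniformly to $s$ and whose bursts converge to $I(s)$.

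By (10) and Proposition 5(a), $t_{n_i}=i\langle\tilde T\rangle_r+O(1)$, while $n_i=ir+O(1)$. The motion therefore tracks

$$
\omega(s)\triangleq\pi r/\langle\tilde T\rangle_r .
$$

Its action has bounded partial sums, so by (12) its mean cost is $\mu-\lambda\pi/\omega(s)$. By Step 4, it is optimal.

The function $\omega(s)$ is continuous. It converges uniformly to $s$, because $\tilde T=\pi x/v$ at $\eta=0$. Its range thus contains a fixed neighborhood of $\omega_0$. The mean cost converges to $\mu_s-\lambda_s\pi/s=\gamma(s)$. Covering $\mathcal D$ by finitely many such neighborhoods proves (i) and (ii), once $r$ is shown to depend only on $\omega$.

*Step 6: Uniqueness of the spacing.* Suppose two of the constructed motions track the same $\omega$, with spacings $r$ and $\tilde r$. For small $\eta$, the bursts of the second are $\delta$-regular for the construction of the first. The second motion is optimal and its average cost converges, so its mean action for the first construction's multipliers is zero. Closing its first $N$ bursts into a schedule changes the action by $O(1)$. Proposition 5(b) and continuity then give $\beta(\tilde r)\le0$, so $\tilde r=r$. Thus $r_J(\omega(s))\triangleq r(s)$ is well defined. Its graph is compact, so it is continuous.

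Finally, consider a periodic optimal motion. Its action over one period is zero, and $\Xi_n$ closes modulo $1$. Hence (24) is an equality in every stroke. Each active stroke is therefore $\delta$-regular and is the full burst of Proposition 3(b). Active strokes exist because coasting lowers the cadence, and they form a schedule with $\mathcal A\le0$. By (22) and Proposition 5(b)–(c), this schedule has the form (21), which proves (iii).

A periodic motion has rational spacing, and a one-revolution pattern has spacing $1$ or $2$. If $w_K/W$ is not constant, then by (ii) the continuous function $r_J$ is not constant for large $J$, so it takes uncountably many irrational values. ∎

*Remark 2:* With a fixed charge $K$ per active stroke, any one-revolution pattern costs at least $K/2$ per stroke. The limiting optimal cost $W/(\omega\varepsilon_K)$ is proportional to the load. The ratio of the two is therefore unbounded as the load decreases. This saving comes from skipping itself, whereas the gain from the exact order (21) vanishes as $J\to\infty$. The next theorem shows that simple feedback recovers the limiting cost.

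### D. Closed-Loop Tracking

**Theorem 3.** *Let the load be light at $\omega\in\mathcal D$, and let $|\tau_d|\le c_d$, where*

$$
\pi c_d<\min\{W(\omega),\ w_K(\omega)-W(\omega)\}. \tag{25}
$$

*There are gains $\alpha,k_s$ and a constant $\delta_1>0$, independent of $J$, such that for all sufficiently large $J$ the controller (6) has the following properties. From any initial position error and any $|\dot e_1(0)|\le\delta_1$, the crank never stops, and ultimately $|e_1|+|\dot e_1|\le C/J$. Ultimately, the work per unit cost of every burst is $\omega\varepsilon_K(\omega)+O(1/J)$.*

*Conversely, for small $\delta$, an active stroke with any input and with cadence within $\delta$ of $\omega$ has work per unit cost at most $\omega\varepsilon_K(\omega)+C\delta$.*

*Proof:* Let $E\triangleq Je_1$. By (25) and (7), with $F$ replaced by $F+\tau_d$, there are positive constants $\delta_1,k_1,k_2,T_1$ such that, for large $J$, every stroke that starts with $|\dot e_1|\le\delta_1$ has the following properties.

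- It lasts at most $T_1$, and $\dot E$ varies by at most $k_2$ within it.
- A burst on $I(\omega)$ lowers $\dot E$ by at least $k_1$ over the stroke.
- Coasting raises $\dot E$ by at least $k_1$ over the stroke.

Choose

$$
k_s=6k_2,\qquad 0<\alpha\le\frac{k_1}{16k_2T_1}.
$$

If $|\dot E|>k_s$ at the start of a stroke, then $e_2$ has the sign of $\dot E$, so $|\dot E|$ falls by at least $k_1$. Otherwise, the next stroke starts with $|\dot E|\le7k_2$. Hence, for $J\ge7k_2/\delta_1$, all strokes start with $|\dot e_1|\le\delta_1$, and ultimately $|\dot E|\le8k_2$ at all times.

The saturated term in $Je_2$ then changes by at most $k_1/2$ per stroke. Each stroke therefore moves $Je_2$ downward if $e_2>0$ and upward otherwise, by an amount between $k_1/2$ and $2k_2$. Ultimately $|Je_2|\le2k_2$ at the start of every stroke. From then on, a stroke that starts with $\alpha E\ge k_s$ has $\dot E\le-3k_2$ throughout, and the case $\alpha E\le-k_s$ is symmetric. Thus ultimately $|E|\le k_s/\alpha+8k_2T_1$.

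Each burst then costs $K+|I|/\omega+O(1/J)=pw_K+O(1/J)$ and does work $w_K+O(1/J)$, where $1/p=\omega\varepsilon_K(\omega)$.

For the converse, (8) at $v=\omega$ shows that $p$ times the work is at most $\mathcal C+C\delta m$. Since $\mathcal C\ge Km$ and $K>0$, the bound follows. ∎

## V. Numerical Example

Let $b=\sin q$ on $[0,\pi]$ in normalized units, and let $\omega=3.665$ rad/s (35 rpm), the cadence used in [1]. Let the load be viscous with $W(\omega)=0.4$, one fifth of the largest sustainable load. Take a fixed onset charge $K=0.1$ s; this value is illustrative and was not measured. By Proposition 1, Assumption 1 holds on a band about $\omega$, and $w_K/W$ is not constant.

If $a$ is the half-width of the burst, (4) becomes $\tan a-a=K\omega/2$. This gives $a\approx0.752$, $\varepsilon_K\approx0.730$, and $w_K\approx1.366$. The table lists the limiting values as $J\to\infty$.

| Strategy | Threshold | Burst width | Strokes per burst | Cost per stroke |
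|---|---|---|---|---|
| Every stroke, largest threshold | 0.980 | 23° | 1 | 0.210 s |
| One leg, largest threshold | 0.917 | 47° | 2 | 0.162 s |
| Optimal (Theorem 2) | 0.730 | 86° | 3.42 | 0.149 s |

The optimal bursts are three or four strokes apart, in the order given by (21). They cost 29% less than stimulating in every stroke and 8% less than pedaling with one leg.

## VI. Conclusion

Under Assumption 1 and for a sufficiently heavy flywheel, the optimal stimulation for quadriceps-only cycling has been determined among all inputs that track a constant cadence. In the limit of large inertia, raising the threshold as the load falls is optimal only until the threshold reaches $\varepsilon_K$ in (4). At lighter loads the burst keeps its width and strokes are skipped. At large finite inertia the optimal order is exactly Sturmian, and it need not repeat. A switched controller that only decides whether to fire attains the limiting efficiency with ultimately bounded tracking.

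The inertia required by the theorems has not been quantified. The legs are assumed identical, and activation dynamics, delay, and fatigue are absent from the model except through the stimulation cost. The predicted saving has not been tested experimentally. Unequal legs and additional muscle groups lead to schedules with several kinds of burst, which Proposition 4 does not cover.
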